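# A Short Proof of Asymptotic Normality for Debiased Online Expectile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing makes inference possible for high-dimensional expectile regression when data arrive in batches. Cao and Wang (2026) derive the asymptotic normality of such an estimator in two stages: they treat an ideal minimizer, then transfer the result to the computed iterate. We give a short, self-contained proof that treats both at once. It needs no gradient expansion, no transfer argument and no restricted eigenvalue analysis of the nodewise regressions. One count of small errors controls the weights of the whole stream, and one matrix multiplication controls the precision estimator. All conclusions of the original theorems are obtained at the original rates. We state three conventions that the original argument leaves implicit. Examples show that the normal limit is false without either of the first two, and the third is needed only for the sup-norm conclusions.

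## 1. Introduction

Expectile regression (ER), due to Newey and Powell (1987), describes a conditional distribution through an asymmetric squared loss. For $\tau\in(0,1)$, put $w(e)=|\tau-\mathbf 1\{e<0\}|$. The conditional $\tau$-expectile of $y$ is
$$
\arg\min_\theta\ \mathbb E\{w(y-\theta)(y-\theta)^2\mid x\}.
$$
ER is therefore least squares with weights that depend only on the signs of the residuals.

In high dimensions, Gu and Zou (2016) studied penalized ER. Zhang and Zhang (2014) and van de Geer et al. (2014) showed how to remove the bias of the Lasso, and Li et al. (2024) carried this over to offline ER. For streaming data, debiased estimators are available for linear models (Han et al., 2021), generalized linear models (Luo et al., 2023) and quantile regression (Weng et al., 2026).

Cao and Wang (2026), referred to below as CW, proposed the streaming ER estimator DeCOER. Their main result, Theorem 3, says that the computed estimator is asymptotically normal and equivalent to an ideal version, which their Theorems 1 and 2 analyze. Theirs is the only proof of which we are aware. It expands the gradient between pairs of data-dependent points, invokes a restricted eigenvalue bound for the nodewise Lasso, expands the nodewise scale, and then compares the two estimators.

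This paper proves the three theorems together. Its contributions are the following.

1. One exact identity covers both estimators. This removes the gradient expansion and the transfer argument, and shows that normality does not need the assumed closeness of the two precision estimators.
2. One count of independent indicators bounds the changed weights in all batches. It yields the bound on the accumulated Hessian that CW use without derivation.
3. Multiplying the nodewise optimality condition by the population precision matrix gives the scale and the coefficients together. The restricted eigenvalue conditions on the population Hessian are not used.

The ingredients have clear precedents. The offline form of the identity, and the fact that a weight changes only at a small error, are in Li et al. (2024). Summing batchwise rates is customary for streaming data (Han et al., 2021). The multiplication device comes from the analysis of the CLIME estimator by Cai et al. (2011); see Lounici (2008) for related sup-norm bounds. The approximate inverse property of the nodewise Lasso is in van de Geer et al. (2014), and Lemma 1 is the usual basic inequality (Bühlmann and van de Geer, 2011). We prove all of these where they are used. From probability theory, the proof needs only Hoeffding's inequality and Lindeberg's central limit theorem.

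Section 2 fixes the model, and Section 3 recalls the estimator. Section 4 states the conditions and results, and Section 5 concludes. The complete proof is Appendix A. Appendix B contains the two counterexamples and is not needed for the proof.

## 2. Preliminary

Let $(x_i,y_i)$, $i\le N$, be independent and identically distributed, with $x_i\in\mathbb R^p$ and $y_i=x_i^\top\beta_0+\epsilon_i$. Write $w_i=w(\epsilon_i)$ and
$$
\Sigma=\mathbb E(w_ix_ix_i^\top),\qquad \Theta=\Sigma^{-1},\qquad g=\frac1N\sum_{i=1}^Nw_i\epsilon_ix_i .
$$
Let $\Theta_j$ be the $j$-th row of $\Theta$ and $e_j$ the $j$-th unit vector. The population nodewise regression is described by
$$
d_j^2=1/\Theta_{jj},\qquad \gamma_j=d_j^2\,\Theta e_j,\qquad s_j=\|\gamma_j\|_0 .
$$
Thus $\gamma_j$ has $j$-th entry one, its other entries are the negated regression coefficients, and $\Sigma\gamma_j=d_j^2e_j$.

For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_1$ is the largest absolute column sum. The constant $C$ may change from line to line.

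## 3. Debiased Cumulative Online Expectile Regression

### 3.1 Model Framework

Batch $t\le b$ consists of the indices $N_{t-1}<i\le N_t$, where $N_0=0$ and $N_b=N$. Once batch $t$ has produced its estimate $\tilde\beta_t$, its weights are frozen at $\tilde w_i=w(y_i-x_i^\top\tilde\beta_t)$. The loss at batch $t$ is the convex differentiable function
$$
Q_t(\beta)=\frac1{2N_t}\Big\{\sum_{i\le N_{t-1}}\tilde w_i(y_i-x_i^\top\beta)^2+\sum_{N_{t-1}<i\le N_t}w(y_i-x_i^\top\beta)(y_i-x_i^\top\beta)^2\Big\}.
$$
Its Hessian at $\beta$ means the Gram matrix with the weights in this formula. The penalties follow the schedule $\lambda_t=\lambda_b\sqrt{N/N_t}$.

The *ideal* estimate $\ddot\beta_t$ minimizes $Q_t+\lambda_t\|\cdot\|_1$. The *computed* estimate $\tilde\beta_t$ results from $K_t$ applications of the proximal gradient map $\mathcal F_t$, started at $\tilde\beta_{t-1}$, with $\tilde\beta_0=0$. This map soft-thresholds $\beta-\eta\nabla Q_t(\beta)$ at level $\eta\lambda_t$, where $1/\eta$ is the $\|\cdot\|_1$ norm of the Hessian at $\beta$.

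### 3.2 Precision Matrix Estimation and Debiasing

A hat will stand for either a tilde or a double dot, so that $\hat\beta\in\{\tilde\beta_b,\ddot\beta_b\}$. Let $\hat w_i$ be the weights of $Q_b$ at $\hat\beta$, and set
$$
\hat\Sigma=\frac1N\sum_{i=1}^N\hat w_ix_ix_i^\top,\qquad \hat g=\frac1N\sum_{i=1}^N\hat w_i\epsilon_ix_i .
$$
Given nodewise penalties $\mu_j$ and a floor $c_0>0$, the rows of $\hat\Theta$ are defined by
$$
\hat\gamma_j\in\arg\min_{e_j^\top\gamma=1}\Big\{\tfrac12\gamma^\top\hat\Sigma\gamma+\mu_j\|\gamma_{-j}\|_1\Big\},\qquad
a_j=e_j^\top\hat\Sigma\hat\gamma_j,\qquad
\hat\Theta_j=\frac{\hat\gamma_j^\top}{\max(a_j,c_0)} .
$$
The debiased estimator is $\hat\beta_{\rm de}=\hat\beta-\hat\Theta\nabla Q_b(\hat\beta)$. Since $-\nabla Q_b(\hat\beta)=\hat g-\hat\Sigma(\hat\beta-\beta_0)$, we have the exact identity
$$
\hat\beta_{\rm de}-\beta_0=\hat\Theta\hat g+(I-\hat\Theta\hat\Sigma)(\hat\beta-\beta_0). \tag{1}
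$$

## 4. Large Sample Properties

Let $N\to\infty$, with the model and the batches allowed to depend on $N$. Let $S$ be the support of $\beta_0$, and put
$$
s=|S|,\qquad \nu=(1+s)\sqrt{\log p/N},\qquad \mathcal C(S)=\{v:\|v\|_1\le4\|v_S\|_1\}.
$$
The conditions below are those of CW, with their numbering and without clauses that follow from the others. For data-driven penalties, order relations are understood to hold with probability tending to one.

- **(C1)** $\mathbb E(w_i\epsilon_i\mid x_i)=0$ and $\mathbb E(\epsilon_i^2\mid x_i)\le c_1$.
- **(C2)** On a fixed interval around zero, the conditional density of $\epsilon_i$ is continuous, positive and at most $c_2$.
- **(C3)** $\|x_i\|_\infty\le c_3$.
- **(C4)** $\Sigma$ is invertible, and $v^\top\Sigma v\ge c_4\|v\|_2^2$ on $\mathcal C(S)$.
- **(C5)** $\lambda_b\asymp\sqrt{\log p/N}$ and $s\lambda_b\to0$.
- **(C6)** For each $j$, $\|\gamma_j\|_1\le M$ and $d_j^2\ge\kappa_0>c_0$. Also, $\Sigma_{-j,-j}$ satisfies the analogue of (C4) for the nodewise support.
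- **(C7)** The penalties $\mu_j$ have the common order $\nu$, and $s_j\nu\sqrt{\log p}\to0$ for each fixed $j$.
- **(C8)** For a constant $\kappa>0$, with probability tending to one, $\|\nabla Q_b(\beta_0)\|_\infty\le\lambda_b/2$ and
$$Q_b(\beta_0+v)-Q_b(\beta_0)-\nabla Q_b(\beta_0)^\top v\ge\kappa\|v\|_2^2\quad\text{on }\mathcal C(S).$$
- **(C9)** $\sqrt N\,\nu s\lambda_b\to0$.
- **(C10)** For fixed $j$, the variables $\Theta_jx_iw_i\epsilon_i$ satisfy Lindeberg's condition and have (limiting) variance $\Omega_{jj}\in(0,\infty)$.
- **(C11)** For a constant $q\in(0,1)$, with probability tending to one, $\|\mathcal F_b(\beta)-\ddot\beta_b\|_1\le q\|\beta-\ddot\beta_b\|_1$ in a neighborhood of $\ddot\beta_b$.
- **(C12)** With $\delta_t=q^{K_t}\|\tilde\beta_{t-1}-\ddot\beta_t\|_1$, we have $\delta_b=o_p(s\lambda_b)$ and
$$\sqrt N\big\{\nu\delta_b+\delta_b^2+\lambda_b\max_j\|\tilde\Theta_j-\ddot\Theta_j\|_1\big\}=o_p(1).$$
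- **(C13)** The vector $h=N^{-1}\sum_{i\le N_{b-1}}(\tilde w_i-w_i)\epsilon_ix_i$ satisfies $\|h\|_\infty=o_p(N^{-1/2})$.

We read these conditions with three conventions.

- **(R1)** *The batch conditions hold along the stream.* With probability tending to one, the inequalities of (C8) and (C11) and the bound $\delta_t\le s\lambda_t$ hold for all $t\le b$, and the neighborhoods contain the iterates. Earlier batches with at most $CN\nu$ observations in total, such as a burn-in period, may be exempted.
- **(R2)** The lower constant in $\mu_j\asymp\nu$ is sufficiently large.
- **(R3)** The constants $M$ and $\kappa_0$ do not depend on $j$.

These conventions are not printed in CW, but each supplies a step that the proof of their Lemma 3 takes for granted. That proof asserts $\|\hat\Sigma-\Sigma\|_{\max}=O_p(\nu)$, which is a statement about all the past estimates. It applies a Lasso error bound, which requires the penalty to dominate the noise. It also takes maxima over $j$.

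Appendix B shows that the normal limit can fail if either (R1) or (R2) is omitted, so no proof can cover the printed wording alone. Convention (R3) is unnecessary for the normal limit (Remark 1). The bounded-dimension case is excluded by the conditions themselves: (C8) and (C13) bound $\sqrt N\Theta_jg$ by $C\sqrt{\log p}$ with probability tending to one, while (C10) gives it a nondegenerate normal limit. Hence $p\to\infty$.

Two deterministic lemmas precede the theorem.

**Lemma 1.** *Let $f$ be convex and differentiable, let $\mu>0$, and let $\hat\xi$ minimize $f+\mu\|\cdot\|_1$. Suppose that $\xi$ has support $T$ and $\|\nabla f(\xi)\|_\infty\le\mu/2$. Then $v=\hat\xi-\xi$ satisfies*
$$
\|\hat\xi\|_1\le3\|\xi\|_1,\qquad \|v\|_1\le4\|v_T\|_1,\qquad f(\hat\xi)-f(\xi)-\nabla f(\xi)^\top v\le2\mu\|v_T\|_1 .
$$

**Lemma 2.** *Suppose that $\|\gamma_k\|_1\le M$ and $d_k^2\ge\kappa_0>c_0$ for all $k$. There is $C=C(M,\kappa_0,c_0)$ such that, whenever $2M\|\hat\Sigma-\Sigma\|_{\max}\le\mu_j\le1/C$,*
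$$
\|\hat\Theta_j\|_1\le C,\qquad \|\hat\Theta_j\hat\Sigma-e_j^\top\|_\infty\le C\mu_j,\qquad \|\hat\Theta_j-\Theta_j\|_1\le Cs_j\mu_j .
$$

**Theorem 1.** *Assume (C1)–(C13), read with (R1)–(R3). Then:*

*(a) $\|\tilde\beta_b-\ddot\beta_b\|_1\le\delta_b=o_p(s\lambda_b)$ with probability tending to one.*

*(b) Both debiased estimators satisfy $\|\hat\beta_{\rm de}-\beta_0-\hat\Theta g\|_\infty=o_p(N^{-1/2})$.*

*(c) For both estimators and each fixed $j$,*
$$\sqrt N(\hat\beta_{{\rm de},j}-\beta_{0j})\xrightarrow{d}\mathcal N(0,\Omega_{jj}).$$

*(d) $\sqrt N\|\tilde\beta_{\rm de}-\ddot\beta_{\rm de}\|_\infty=o_p(1)$.*

For the ideal estimator, (b) and (c) are the conclusions of Theorems 1 and 2 of CW. As in CW, they do not use (C11) or (C12) at the last batch. Parts (a) and (d), with (c) for the computed estimator, are their Theorem 3. The displayed requirement in (C12) is used only for (d).

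## 5. Conclusion and Discussion

DeCOER is a debiased weighted least squares estimator, and only a fraction $O(\nu)$ of its weights differ from the true ones. Once this is known, the ideal and computed estimators need no separate treatment.

Two limitations remain. First, we keep the high-level conditions (C8) and (C11)–(C13) of CW, and do not derive them from assumptions on the data. Second, like CW, we assume that the selected nodewise penalties have the required size. Whether their BIC rule produces such penalties is a separate question.

## Appendix A. Technical Proofs

### A.1 Proof of Lemma 1

Convexity, optimality and the triangle inequality give, in turn,
$$
0\le f(\hat\xi)-f(\xi)-\nabla f(\xi)^\top v
\le\mu\big(\|\xi\|_1-\|\hat\xi\|_1+\tfrac12\|v\|_1\big)
\le\mu\big(2\|v_T\|_1-\tfrac12\|v\|_1\big).
$$
This proves the last two claims. For the first, insert $\|v\|_1\le\|\hat\xi\|_1+\|\xi\|_1$ in the first bracket. ∎

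### A.2 Proof of Lemma 2

Drop the subscript $j$ from $\gamma,\hat\gamma,d,a,\mu$, and put $v=\hat\gamma-\gamma$. Since $\Sigma\gamma=d^2e_j$, the gradient of the nodewise loss at $\gamma$ is $\{(\hat\Sigma-\Sigma)\gamma\}_{-j}$, whose sup-norm is at most $\mu/2$. Lemma 1, applied to the free coordinates, gives
$$
\|\hat\gamma\|_1\le3M,\qquad \|v\|_1\le4s_j\|v\|_\infty . \tag{A.1}
$$
The optimality condition for $\hat\gamma$ says that $\|\hat\Sigma\hat\gamma-ae_j\|_\infty\le\mu$. By (A.1), it follows that $\|\Sigma\hat\gamma-ae_j\|_\infty\le3\mu$. Multiply by $\Theta$, whose rows have $\ell_1$ norm at most $M/\kappa_0$:
$$
\|\hat\gamma-(a/d^2)\gamma\|_\infty\le3M\mu/\kappa_0 . \tag{A.2}
$$
Coordinate $j$ of (A.2) reads $|1-a/d^2|\le C\mu$. Hence $a>c_0$ for small $\mu$, so $\hat\Theta_j=\hat\gamma^\top/a$, and the first two claims follow. Now (A.2) also gives $\|v\|_\infty\le C\mu$. The third claim follows from (A.1) and
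$$
(\hat\Theta_j-\Theta_j)^\top=\{v+(1-a/d^2)\gamma\}/a .\qquad ∎
$$

### A.3 Proof of Theorem 1

All bounds below hold with probability tending to one. We use Hoeffding's (1963) inequality: an average of $N$ independent variables, each confined to an interval of length $L$, differs from its mean by more than $u$ with probability at most $2e^{-2Nu^2/L^2}$.

*Step 1: the estimates.* Let $t$ be a batch that is not exempted, and put $v=\ddot\beta_t-\beta_0$. Lemma 1 and (C8) give $v\in\mathcal C(S)$ and
$$\kappa\|v_S\|_1^2\le s\kappa\|v\|_2^2\le2s\lambda_t\|v_S\|_1 .$$
Thus $\|v\|_1\le8s\lambda_t/\kappa$. Iterating (C11) gives $\|\tilde\beta_t-\ddot\beta_t\|_1\le\delta_t$, which proves (a). Both estimates are therefore within $Cs\lambda_t$ of $\beta_0$ in $\ell_1$ norm.

*Step 2: the weights.* Suppose that $i$ lies in such a batch $t$ and $\hat w_i\ne w_i$. Then its residual and its error lie on opposite sides of zero. By (C3), Step 1 and $i\le N_t$,
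$$
|\epsilon_i|\le Cs\lambda_t\le C\nu\sqrt{N/i}.
$$
The last threshold is deterministic, so the events $\{|\epsilon_i|\le C\nu\sqrt{N/i}\}$ are independent. By (C2), $\mathbb P(|\epsilon_i|\le u)\le Cu$ for every $u>0$. Since $\sum_{i\le N}i^{-1/2}\le2\sqrt N$, their probabilities sum to at most $CN\nu$. By Hoeffding's inequality, at most $CN\nu$ weights are changed, even if every exempted observation is counted.

Hoeffding's inequality and a union bound also put every entry of $N^{-1}\sum_iw_ix_ix_i^\top$ within $C\sqrt{\log p/N}$ of its mean. Each changed weight moves an entry by at most $c_3^2/N$, so
$$
\|\hat\Sigma-\Sigma\|_{\max}\le C\nu . \tag{A.3}
$$
The vector $\hat g-g-h$ involves only changed weights in the last batch, and each of these has $|\epsilon_i|\le Cs\lambda_b$. By (C9) and (C13),
$$
\|\hat g-g\|_\infty\le\|h\|_\infty+C\nu s\lambda_b=o_p(N^{-1/2}). \tag{A.4}
$$

*Step 3: the limit.* The constant in (A.3) does not involve the nodewise penalties, so by (R2) Lemma 2 applies to every row. Identity (1) gives
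$$
\|\hat\beta_{\rm de}-\beta_0-\hat\Theta g\|_\infty\le C\|\hat g-g\|_\infty+C\nu s\lambda_b=o_p(N^{-1/2}),
$$
which is (b). Since $g+h=-\nabla Q_b(\beta_0)$, (C8) and (C13) give $\|g\|_\infty\le\lambda_b$. By Lemma 2 and (C7),
$$
\sqrt N\,|(\hat\Theta_j-\Theta_j)g|\le Cs_j\nu\sqrt{\log p}\to0 .
$$
By (C1), (C10) and Lindeberg's theorem, $\sqrt N\Theta_jg\xrightarrow{d}\mathcal N(0,\Omega_{jj})$. This proves (c). Finally, subtract the two versions of (b) and use (C12):
$$
\|\tilde\beta_{\rm de}-\ddot\beta_{\rm de}\|_\infty\le\lambda_b\max_j\|\tilde\Theta_j-\ddot\Theta_j\|_1+o_p(N^{-1/2})=o_p(N^{-1/2}).
$$
This proves (d). ∎

**Remark 1.** Part (c) holds even if (C6) is known only for row $j$. In A.2, multiply $\Sigma\hat\gamma-ae_j$ by $\gamma^\top$ and by $v^\top$ instead of by $\Theta$. This gives $|d^2-a|\le3M\mu$ and $v^\top\Sigma v\le3\mu\|v\|_1$. The cone bound of Lemma 1 and the restricted eigenvalue part of (C6) then give $\|v\|_1\le Cs_j\mu$. So Lemma 2 holds for row $j$, and Step 3 applies to that coordinate.

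**Remark 2.** The part of (R1) concerning earlier batches serves only to prove (A.3). If that bound is granted, as it is in CW, the proof needs nothing about those batches beyond (C13).

## Appendix B. Additional Examples

### B.1 Conditions at the last batch do not suffice

We construct a model that satisfies (C1)–(C13), (R2) and (R3), in which (c) fails for both estimators.

Take $\tau=2/5$, $b=2$, $K_1=1$, $K_2=N$, and large constants in both penalties. The model depends on a large odd integer $D$. Unless stated otherwise, limits are in probability as $N\to\infty$ with $D$ fixed. The counterexample is obtained by letting $D\to\infty$ with $N=N(D)$ growing sufficiently fast.

*Design.* Consider the complete $D$-ary tree of depth $k=\lceil\log_2D\rceil$, with root $o$ and adjacency matrix $A$. Then $\|A\|_2\le2\sqrt D$. Let $u$ be uniform on $\{3,-2\}$, and let an independent fair coin select the even or the odd levels. Give the leaves and the unselected vertices independent fair signs $z_v$. Give each remaining vertex $\operatorname{sgn}(u)$ times the majority of its children's signs.

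A majority of $D$ fair signs has correlation of order $D^{-1/2}$ with each of them. Hence
$$
\mathbb E(z\mid u)=0,\qquad \mathbb E(zz^\top\mid u)=I+\rho\operatorname{sgn}(u)A,\qquad \rho\asymp D^{-1/2}.
$$
Set $x=(u,\ z+N^{-1/2}\mathbf 1)$, with the root as second coordinate. Set $y=2u+\epsilon$, with $\epsilon$ independent and uniform on $[-\sqrt2,\sqrt3]$. Then
$$\mathbb E\{w(\epsilon)\epsilon\}=\mathbb E\{w(u)u\}=0,\qquad m:=\mathbb E\epsilon>0 .$$
Let $N_1=\lfloor\pi N\rfloor$, where $\pi=12/(\rho D)\asymp D^{-1/2}$.

With $\bar w=\mathbb Ew(\epsilon)$, we have $\Sigma\to\Sigma_\infty=\bar w\operatorname{diag}(13/2,I)$. All variables are bounded and all weights lie in $[2/5,3/5]$. So (C1)–(C7), (C9), (C10) and the curvature part of (C8) hold, with constants independent of $D$.

*First batch.* The weight at $\beta$ equals $w(u)$ whenever $|x^\top\beta|\le2$. At zero, the gradient of $Q_1$ therefore tends to $-6e_1$, and its Hessian tends to
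$$H_1=\operatorname{diag}(3,\ I/2-\rho A/10).$$
Thus $\tilde\beta_1\to6e_1/\|H_1\|_1=O(D^{-1/2})e_1$, and the frozen weights are $w(u_i)$ with probability tending to one.

With these weights, $h$ is a sum of independent bounded terms, and $\sqrt N\,\mathbb Eh\to(\pi m/2)(0,\mathbf 1)$. Since $\log p=O(\log^2D)$, Hoeffding's inequality gives, as $D\to\infty$,
$$
\sqrt N\|h\|_\infty=O_p\big(\pi+\sqrt{\pi\log p}\big)=o_p(1).
$$
This is (C13). Hoeffding's inequality for $g$ then gives the gradient part of (C8).

*Second batch.* Within $o(1)$ of $\beta_0$, only errors of size $o(1)$ can change weight. Uniformly there, the Hessian of $Q_2$ tends to
$$
H=\pi H_1+(1-\pi)\Sigma_\infty=\operatorname{diag}\{H_{11},\ \alpha(I-\theta A)\}.
$$
Here $\alpha\in[2/5,3/5]$, $\alpha\theta D=6/5$ and $H_{11}\ge13/5$. It follows that $\theta D\in[2,3]$, $\|H\|_1=H_{11}$ and $H\succeq I/5$ for large $D$.

The minimizer of the penalized loss along the first axis lies within $O(\lambda_2)$ of $\beta_0$. Because $H$ is block diagonal, the other partial derivatives of $Q_2$ there are at most $\lambda_2/2+o_p(\lambda_2)$ in absolute value. This point is therefore $\ddot\beta_2$. For $\beta$ near it, $\mathcal F_2(\beta)-\ddot\beta_2$ vanishes outside the first coordinate, where it equals
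$$\{e_1-He_1/H_{11}+o_p(1)\}^\top(\beta-\ddot\beta_2).$$
Since $He_1=H_{11}e_1$, (C11) holds with $q=1/2$.

Any two weights have ratio at most $3/2$. Hence $\eta$ times any average of Hessians has spectrum in $[c_D,3/2]$ for some $c_D>0$. Soft-thresholding is nonexpansive, so each step contracts the Euclidean distance to $\ddot\beta_2$. Thus $\tilde\beta_2-\ddot\beta_2$ is exponentially small in $N$, as is $\delta_2$. Both precision estimators tend to $H^{-1}$, while $\sqrt N\lambda_2$ stays bounded for fixed $D$. This gives (C12).

*Failure of the limit.* The last-batch count in Step 2 gives $\hat g=g+h+o_p(N^{-1/2})$. By (1),
$$
\sqrt N(\hat\beta_{{\rm de},o}-\beta_{0,o})=\sqrt N\,e_o^\top H^{-1}(g+h)+o_p(1).
$$
The variance of the leading term is bounded uniformly in $D$, since $H^{-1}$ and $\mathbb E(xx^\top)$ have bounded spectral norms. Its mean tends to
$$
\frac{\pi m}{2\alpha}\sum_{l\ge0}\theta^l\,e_o^\top A^l\mathbf 1\ \ge\ \frac{\pi m}{2\alpha}(\theta D)^k\ \ge\ \frac{\pi mD}{2\alpha}\asymp\sqrt D .
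$$
Hence the normalized error tends to $+\infty$ in probability as $D\to\infty$.

### B.2 The nodewise constant cannot be arbitrary

Take $\tau=1/2$, $b=1$, $p=N^6$ and $\beta_0=e_1/N$. Let the design entries be independent fair signs, and let the errors be independent standard normal variables. Then $\Sigma=I/2$ and $\Omega_{11}=1$. Take a large constant in $\lambda_b$, and set
$$\mu_j=\tfrac12c_0^2\sqrt{\log p/N}.$$

Since $s=1$, Hoeffding's inequality and the Gaussian tail bound give (C8) and $\|\nabla Q_1(0)\|_\infty<\lambda_b$ with probability tending to one. On this event $\tilde\beta_1=\ddot\beta_1=0$, and $\mathcal F_1$ maps a neighborhood of zero to zero. Thus (C1)–(C13), (R1) and (R3) hold.

Let $X_l$ denote the columns of the design. Select those $l\ne1$ for which $X_l^\top X_1/N\ge\sqrt{\log p/N}$. By Stirling's formula, each is selected with probability $p^{-1/2+o(1)}$. So at least $N^2$ are selected, with probability tending to one.

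Given $X_1$ and the selected set, these columns are independent. By exchangeability, each has mean $rX_1$ for some $r\ge\sqrt{\log p/N}$. Their average divided by $r$ approximates $X_1$ with mean squared error at most $1/(r^2N^2)\to0$ per entry. Its coefficient vector has $\ell_1$ norm $1/r$. Comparing nodewise objectives gives
$$
\tfrac12\hat\gamma_1^\top\hat\Sigma\hat\gamma_1\le\tfrac12c_0^2+o_p(1).
$$
Given the design, $\sqrt N(\hat\beta_{{\rm de},1}-\beta_{01})$ agrees, with probability tending to one, with a Gaussian variable. Its mean is $O(N^{-1/2})$, and its variance is
$$
\tfrac12\hat\Theta_1\hat\Sigma\hat\Theta_1^\top\le\tfrac12+o_p(1).
$$
It therefore cannot converge to $\mathcal N(0,1)$.
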